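# The Cost of Assuming Independent Edges in Unsigned and Signed Bicluster Tests

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SAMBA method scores a bicluster against a random bipartite graph with the observed degrees, but computes significance as if the edges of that graph were independent. We ask what this substitution costs. For unsigned data and every degree sequence, we compare the moment generating functions of the best score on a given set of $a$ conditions in the two models. The loss does not depend on the numbers of genes and conditions or on the degrees. For fixed $a$ and $z\ge1$, the score exceeds its independent mean by $z$ independent standard deviations with probability at most $(1+o(1))e^{-z^2/2}$, provided the standard deviation is much larger than $z^3$ times the largest score of one gene. For signed data, with up-degrees and down-degrees both preserved, the substitution can fail completely. We construct degree sequences with $n$ genes and $O(\log n)$ conditions in which every realization receives a $p$-value of $e^{-\Omega(n)}$. This signed model can encode any feasible system of integer linear equations in 0/1 variables, and its edge probabilities are NP-hard to estimate.

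## INTRODUCTION

A dense block in a gene expression matrix is interesting only if it is not explained by genes that respond often and conditions that affect many genes. The standard control is a uniformly random matrix with the observed row and column sums. Its entries are dependent, which makes small tail probabilities hard to compute.

Tanay, Sharan and Shamir (2002) proposed a compromise in their SAMBA method. They take the probability of each edge from the degree-preserving model and then treat the edges as independent. The weight of the best bicluster on a given set of conditions becomes a sum of independent terms, one per gene, and a normal approximation gives a $p$-value. They also remark, without specifying a model, that a likelihood score can be obtained similarly when edges are marked up or down. We ask whether such $p$-values remain meaningful in the degree-preserving model itself.

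Barvinok (2010) compared that model, for general degrees, with independent edges having maximum entropy probabilities. With $m$ conditions and $n$ genes, his comparison loses a factor $(mn)^{O(m+n)}$, which swamps the tail probabilities of interest here. Greenhill and McKay (2009) and Liebenau and Wormald (2023) obtained precise subgraph or edge probabilities for nearly regular degrees. Cook (2017) proved concentration of edge counts and codegrees for regular degrees. Fu *et al.* (2026) proved rapid mixing of the swap chain for all degrees, which justifies estimating unsigned edge probabilities by simulation. For a single condition, the theory of Borcea *et al.* (2009) gives negative dependence, so independent Chernoff bounds apply. With two conditions, edges can already be positively correlated, and SAMBA's statistic is no longer linear in them.

We first prove a comparison that holds for all unsigned degree sequences, with or without missing values. It applies to every sum of bounded, increasing, supermodular gene scores on $a$ conditions, and SAMBA's statistic is such a sum. If each gene scores at most $M$, the moment generating function at $\lambda>0$ is at most a constant $K(a,\lambda M)$ times its independent counterpart. For fixed $a$ this constant tends to 1 as $\lambda M\to0$. The Gaussian exponent used by SAMBA is therefore asymptotically safe, with no loss of a constant factor.

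We then study the direct signed analogue, in which every vertex keeps its up-degree and its down-degree. Here the answer is the opposite. With only logarithmically many conditions, the degrees can force every realization to contain one of two large perfect biclusters, each with probability one half. The test then rejects a true null hypothesis with probability one. We also show that the number of conditions needed for such all-or-nothing behavior is logarithmic up to a factor $\log\log n$.

The construction comes from a universality theorem for signed degree sequences. The closest earlier results are the following. Dürr *et al.* (2012) proved that deciding realizability of such a sequence is NP-hard. De Loera and Onn (2006) proved universality for three-layer integer tables, where the total in each cell may be chosen freely; for a signed matrix all these totals must equal one. Berstein and Onn (2009) found exponentially large primitive moves in three-layer tables. Our route passes through point sets with prescribed line sums in three directions, whose reconstruction was shown to be hard by Gardner *et al.* (1999).

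We begin by defining the models. We next prove an inequality for Eulerian orientations and derive the unsigned comparison from it. The signed case comes last.

## TWO NULL MODELS

Let $U$ be a set of $m$ conditions and $V$ a set of $n$ genes. We identify a bipartite graph with a 0/1 matrix indexed by the *cells* $U\times V$.

### The Exact and Independent Models

In the *exact model*, $X$ is uniform among the matrices with the row and column sums of the observed matrix. Any set of cells may be held at zero to represent missing values. Put $p_{uv}=\mathbb E X_{uv}$; we regard these numbers as known. In the *independent model*, $\tilde X$ has independent entries with the same means.

### Gene Scores

Fix $A\subseteq U$ with $|A|=a$, and a constant $p_c<1$ exceeding every $p_{uv}$ on $A\times V$. SAMBA gives weight $\log(p_c/p_{uv})$ to an edge and $\log((1-p_c)/(1-p_{uv}))$ to a non-edge. A cell with $p_{uv}=0$ is never an edge, and we treat its weight as a constant. Write $X_v$ for the column of $v$ restricted to $A$. The best bicluster on $A$ has weight

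$$F(X)=\sum_{v\in V}f_v(X_v),$$

where $f_v$ is the positive part of the total weight of the cells in $A\times\{v\}$.

A function on $\{0,1\}^A$ is *supermodular* if its mixed second differences are nonnegative. An increasing convex function of an increasing supermodular function is again increasing and supermodular. Hence each $f_v$ is increasing and supermodular.

PROBLEM 1. *Bound the upper tail of $F(X)$ in terms of the distribution of $F(\tilde X)$, uniformly over all degree sequences.*

## COMBINATORIAL ESTIMATES

Multigraphs may have loops. Each edge consists of two half-edges, so a loop also has two directions. An orientation is *Eulerian* if in-degree equals out-degree at every vertex.

### Eulerian Orientations

A *routing* is an Eulerian orientation together with a bijection, at each vertex, from incoming to outgoing half-edges. Such pairings are a standard device (cf. Kannan *et al.*, 1999). All Eulerian orientations of a multigraph have the same number of routings. We choose a routing uniformly at random.

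For a vertex set $W$, forgetting the bijections at $W$ splits the edges into directed *$W$-trails*. An open $W$-trail has both ends, and no interior vertex, in $W$. A closed one avoids $W$. The resulting system is uniform among all partitions into such trails in which each vertex of $W$ starts as many trails as it ends. In particular:

**(T)** Given the undirected $W$-trails, the open ones carry a uniform Eulerian orientation of the multigraph that they form on $W$. The closed ones have independent uniform directions.

LEMMA 1. *Let $D$ be a multigraph with even degrees on $a$ vertices. Let each edge $e$ have value $t_e\in[-1,1]$ in one direction and $-t_e$ in the other. The total value $S$ of a uniform Eulerian orientation satisfies*

$$\mathbb E S^2\le\sum_e t_e^2+2a(a-1).$$

**Proof:** The value of a directed trail is the sum of the values of its edges. Let $Q_W$ be the sum of the squared values of the $W$-trails. If $W$ contains all vertices, then $Q_W=\sum t_e^2$. By (T), $\mathbb E Q_\emptyset=\mathbb E S^2$. We remove the vertices from $W$ in uniformly random order and bound each increment. For now fix $W$ and $u\in W$, and put $\Delta=\mathbb E[Q_{W-u}-Q_W]$.

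*Joining trails at $u$.* The difference $Q_{W-u}-Q_W$ is twice the sum, over pairs of $W$-trails that become parts of one trail, of the product of their values. Reversing a trail from $u$ to $u$ negates its value and does not change its chance of being joined to any other trail. Pairs involving such a trail therefore contribute zero to $\Delta$.

Let $H$ be the set of half-edges at $u$ whose $W$-trail has its other end in $W-u$. For $h\in H$, put $\epsilon_h=1$ if $h$ is outgoing and $\epsilon_h=-1$ otherwise. Each sign occurs the same number of times, say $k$. Let $s_h$ be the value of the trail when read starting from $h$. By symmetry, each of the $k$ incoming trails is joined to a uniformly random one of the $k$ outgoing trails. Hence

$$\Delta=-\mathbb E\Big[\frac2k\sum_{\epsilon_h=1}s_h\sum_{\epsilon_h=-1}s_h\Big].\tag{1}$$

Here and below, expressions are read as zero when $k=0$. In particular $\Delta=0$ if $|W|=1$.

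*Erasing loops.* Read the trail from $h$ as $e_1C_1e_2\cdots C_{q-1}e_q$, where $e_i$ is an edge and $C_i$ is the possibly empty portion from the head of $e_i$ to the last visit to that vertex. Let $y_h$ be the total value of $e_1,\dots,e_q$. Their heads are distinct, so $|y_h|\le\nu_h$, where $\nu_h$ counts the distinct vertices other than $u$ on the trail.

Reversing all the $C_i$ preserves this decomposition, so it is an involution on the systems of $W$-trails with $h\in H$. It negates $s_h-y_h$. It preserves $y_h$, $H$, the signs $\epsilon$ and all other trails. We may therefore replace $s$ by $y$ in each product in (1), one factor at a time. Since $-4\alpha\beta\le(\alpha-\beta)^2$,

$$\Delta\le\mathbb E\Big[\frac1{2k}\Big(\sum_{h\in H}\epsilon_hy_h\Big)^2\Big].$$

Now condition on the undirected $\{u\}$-trails, which determine $H$, the $y_h$ and the $\nu_h$. The elements of $H$ are the ends of the $k$ open $\{u\}$-trails that meet $W-u$. These trails have independent uniform directions. One with ends $h,h'$ contributes $(y_h-y_{h'})^2\le2\nu_h^2+2\nu_{h'}^2$ to the conditional second moment. Each $h$ is outgoing with conditional probability $1/2$, so

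$$\Delta\le2\,\mathbb E\Big[\frac1k\sum_{\epsilon_h=1}\nu_h^2\Big].\tag{2}$$

*Averaging over $W$.* Let $W$ be uniform among the sets of size $j\ge2$ containing $u$. Traverse the directed open $\{u\}$-trails in uniformly random order. List the vertices other than $u$ in order of first appearance, with unvisited vertices at the end. This list is independent of $W$. Let $J$ be the position of its first element of $W-u$.

If $k>0$, the first traversed trail that meets $W-u$ is uniform among the $k$ such trails. Its outgoing half-edge has $\nu_h\le J$. Thus the average of (2) is at most $2\mathbb EJ^2$. Since $\Pr(J\ge i)=\binom{a-i}{j-1}/\binom{a-1}{j-1}$,

$$\mathbb EJ^2\le\sum_i2i\Pr(J\ge i)=2\binom{a+1}{j+1}\Big/\binom{a-1}{j-1}=\frac{2a(a+1)}{j(j+1)}.$$

Finally, $\sum_{j=2}^a 4a(a+1)/(j(j+1))=2a(a-1)$. ■

### From Covariances to Products

An *orientation model* is a distribution on the orientations of a multigraph with prescribed out-degrees, in which probabilities are proportional to a product of positive weights, one for each directed edge. The exact model is an example: delete the missing cells, and direct $(u,v)$ towards $v$ exactly when $X_{uv}=1$.

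Take two independent samples from an orientation model, and let $D$ be the set of edges on which they disagree. Given $D$ and the common directions elsewhere, the first sample is a uniform Eulerian orientation of $D$. Indeed, both samples have the prescribed out-degrees exactly when this orientation is Eulerian, and the product of their weights does not depend on it.

COROLLARY 2. *In an orientation model, let $Z_i$ indicate that the edge $e_i$ has a specified direction, where the $e_i$ are distinct. Suppose that either*

*(i) the multigraph has at most $a$ vertices, or*

*(ii) all the specified directions leave a set $A$ of $a$ vertices that spans no edge.*

*Then $\sum_{i\ne j}t_it_j\operatorname{Cov}(Z_i,Z_j)\le a(a-1)$ for all $t_i\in[0,1]$.*

**Proof:** Let $Z'$ come from an independent sample, and put $S=\sum t_i(Z_i-Z'_i)$. Give coefficient zero to all other edges. We claim that

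$$\mathbb E[S^2\mid D]\le\sum_{e_i\in D}t_i^2+2a(a-1).$$

In case (i) this is Lemma 1. In case (ii), choose a uniform routing extending the orientation of $D$, and condition on its undirected $A$-trails. Closed trails contribute nothing to $S$. An open trail with first edge $e$ and last edge $e'$ contributes $t_e-t_{e'}$. This lies in $[-1,1]$ and has square at most $t_e^2+t_{e'}^2$. The claim follows from (T) and Lemma 1.

Now use $\mathbb ES^2=2\operatorname{Var}(\sum t_iZ_i)$ and $\Pr(e_i\in D)=2\operatorname{Var}Z_i$. ■

The two Eulerian orientations of a cycle give the value $a(a-1)/4$, so the bound has the right order.

LEMMA 3. *In either case of Corollary 2, if $0\le\tau_i\le\tau$, then*

$$\mathbb E\prod_i(1+\tau_iZ_i)\le e^{a(a-1)\tau^2/2}\prod_i(1+\tau_i\mathbb EZ_i).$$

**Proof:** Put $p_i=\mathbb EZ_i$ and $s_i=\tau_i/(1+\tau_ip_i)$. For $0\le\theta\le1$ define

$$\phi(\theta)=\log\mathbb E\prod_i\big(1+\theta s_i(Z_i-p_i)\big).$$

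Then $\phi(0)=\phi'(0)=0$, and we must show that $\phi(1)\le a(a-1)\tau^2/2$.

All the factors are positive, so reweighting by their product gives another orientation model, which we mark by the subscript $\theta$. With $g_i=s_i(Z_i-p_i)/(1+\theta s_i(Z_i-p_i))$, differentiation gives

$$\phi''(\theta)=\operatorname{Var}_\theta\Big(\sum_i g_i\Big)-\sum_i\mathbb E_\theta g_i^2\le\sum_{i\ne j}\operatorname{Cov}_\theta(g_i,g_j).$$

As a function of $Z_i\in\{0,1\}$, $g_i$ is affine with nonnegative slope

$$\frac{s_i}{(1+\theta s_i(1-p_i))(1-\theta s_ip_i)}.$$

The denominator is concave in $\theta$, so the slope is largest at an endpoint. Its endpoint values are $s_i$ and $\tau_i(1+\tau_ip_i)/(1+\tau_i)$, both at most $\tau$. Corollary 2 gives $\phi''\le a(a-1)\tau^2$. ■

## SIGNIFICANCE UNDER THE EXACT MODEL

To reach nonlinear scores, we repeatedly cross a sample with an independent copy. That repeated crossing leads to a product measure is a classical idea in population genetics (see Rabani *et al.*, 1998). Our task is to show that the losses in the successive rounds are summable.

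Let $R>0$. Call a polynomial $\Phi$ in the variables $(x_e)_{e\in A\times V}$ *$R$-admissible* if

- it is affine in each variable;
- its mixed second derivatives are nonnegative on $[0,1]^{A\times V}$;
- it is nonnegative on $[-R,1+R]^{A\times V}$.

Put $\tau_R=(2R+1)/R^2$.

LEMMA 4. *If $\Phi$ is $R$-admissible and $X,X'$ are independent samples of the exact model, then*

$$\mathbb E\Phi(X)\le e^{a(a-1)\tau_R^2/2}\;\mathbb E\Phi\big((X+X')/2\big).$$

**Proof:** Condition on $X+X'$ and on the undirected $A$-trails of a uniform routing extending the orientation of the disagreement set $D$. The cells of $D$ in $A\times V$ are the end cells $e_i,e_i'$ of the open trails. We have $X_{e_i}=Z_i$ and $X_{e'_i}=1-Z_i$, where $Z_i$ records the direction of trail $i$. By (T), $Z$ is a uniform Eulerian orientation of a multigraph on $A$. In particular $\mathbb EZ_i=1/2$.

Every affine function $\psi$ satisfies

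$$(2R+1)\psi(x)=(R+x)\,\psi(1+R)+(1+R-x)\,\psi(-R).$$

Apply this identity in each of the variables $x_{e_i},x_{e_i'}$. Since $\Phi\ge0$ on the enlarged cube, it writes $\Phi(X)$ as a nonnegative combination of products $\prod_i\chi_i(Z_i)$. Each value of $\chi_i$ is a product of two numbers from $\{R,R+1\}$, so its two values have ratio at most $(1+1/R)^2=1+\tau_R$.

Apply Lemma 3(i) to each product, with $1-Z_i$ in place of $Z_i$ when $\chi_i$ is decreasing. At the cost of a factor $e^{a(a-1)\tau_R^2/2}$, we may thus replace the $Z_i$ by independent fair bits.

Now average over these bits one at a time. Displaying only the variables $x_{e_i},x_{e_i'}$,

$$\tfrac12\Phi(1,0)+\tfrac12\Phi(0,1)=\Phi(\tfrac12,\tfrac12)-\tfrac14\partial_{e_i}\partial_{e'_i}\Phi\le\Phi(\tfrac12,\tfrac12).$$

The final bound is $\Phi((X+X')/2)$. ■

THEOREM 5. *For every degree sequence, every set of missing cells and every $R$-admissible $\Phi$,*

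$$\mathbb E\Phi(X)\le e^{a(a-1)\tau_R^2}\;\mathbb E\Phi(\tilde X).$$

**Proof:** Let $\bar X_N$ be the average of $N$ independent samples. If all coordinates of $b$ lie in $[0,1-1/N]$, then $x\mapsto\Phi(b+x/N)$ is $NR$-admissible. Use Lemma 4 to replace the $N$ samples, one after another, by averages of two samples. Since $\tau_{NR}\le\tau_R/N$,

$$\mathbb E\Phi(\bar X_N)\le e^{a(a-1)\tau_R^2/(2N)}\;\mathbb E\Phi(\bar X_{2N}).$$

Apply this for $N=1,2,4,\dots$. The exponents sum to $a(a-1)\tau_R^2$. By the law of large numbers, $\mathbb E\Phi(\bar X_N)\to\Phi(p)=\mathbb E\Phi(\tilde X)$. ■

THEOREM 6. *Let $F=\sum_vf_v(X_v)$, where each $f_v:\{0,1\}^A\to[0,M]$ is increasing and supermodular. For $\lambda>0$, define $R>0$ by $(2R+1)^a=\coth(\lambda M/2)$. Then, for every degree sequence and every set of missing cells,*

$$\mathbb Ee^{\lambda F(X)}\le e^{a(a-1)\tau_R^2}\;\mathbb Ee^{\lambda F(\tilde X)}.$$

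**Proof:** Let $g_v$ be the multi-affine extension of $e^{\lambda f_v}$. Since $e^{\lambda f_v}$ is increasing and supermodular, $g_v$ and its first and mixed second derivatives are nonnegative on the unit cube. The same then holds for the multi-affine polynomial $\Phi=\prod_vg_v$.

For $x\in[-R,1+R]^A$, interpolation gives $g_v(x)=\sum_yc_ye^{\lambda f_v(y)}$, where $\sum_yc_y=1$ and

$$\sum_y|c_y|=\prod_u(|x_u|+|1-x_u|)\le(2R+1)^a.$$

The values $e^{\lambda f_v(y)}$ lie in $[1,e^{\lambda M}]$, so

$$g_v(x)\ge\frac{e^{\lambda M}+1}2-(2R+1)^a\,\frac{e^{\lambda M}-1}2=0.$$

Hence $\Phi$ is $R$-admissible, and Theorem 5 applies. ■

COROLLARY 7. *For $F$ as in Theorem 6, let $\mu$ and $\sigma^2$ be the mean and variance of $F(\tilde X)$. If $0<z\le3^{-a}\sigma/M$, then*

$$\Pr\big(F(X)\ge\mu+z\sigma\big)\le\exp\Big(-\frac{z^2}2+\frac{z^3M}{6\sigma}+81a^2\Big(\frac{zM}\sigma\Big)^{2/a}\Big).$$

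*For fixed $a$, $z\ge1$ and $z^3M/\sigma\to0$, the bound is $(1+o(1))e^{-z^2/2}$.*

**Proof:** Rescale so that $M=1$, and take $\lambda=z/(\sigma+z/3)\le z/\sigma$. Then $2R+1\ge\lambda^{-1/a}\ge3$. Hence $R\ge(2R+1)/3$ and $\tau_R^2\le81\lambda^{2/a}$.

Bernstein's bound for independent sums gives

$$\log\mathbb Ee^{\lambda(F(\tilde X)-\mu)}\le\frac{\lambda^2\sigma^2}{2(1-\lambda/3)}.$$

Subtracting $\lambda z\sigma$ leaves $-z^2/(2+2z/(3\sigma))$, which is at most $-z^2/2+z^3/(6\sigma)$. Theorem 6 and Markov's inequality finish the proof. ■

The numbers $\mu$ and $\sigma$ are exactly those that SAMBA computes. Its subsequent Bonferroni correction over the sets $A$ needs no independence.

## DEGREE SEQUENCES WITH SIGNS

A *signed matrix* has entries in $\{+,0,-\}$. Its *signed degrees* count the $+$ and the $-$ entries in each row and each column. A *realization* of $G$ is a signed matrix with the signed degrees of $G$. The *exact signed model* is uniform on the realizations. The independent signed model has independent cells with the same marginals.

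### Encoding Linear Equations

Rename $+,0,-$ as the colors $1,2,3$, taken modulo 3. A *point* is a vector $q\in\mathbb R^3$ with $q_1+q_2+q_3=0$. An *$i$-line* is the set of points with a given value of $q_i$.

Place each gene $v$ at a point $q(v)$, allowing repetitions. Give every line $\ell$ that contains a gene an odd number $r_\ell$ of conditions. Call a signed matrix *ordered* if each condition of the $i$-line $\{q_i=\theta\}$ has

- color $i$ at the genes with $q_i(v)>\theta$;
- color $i+1$ at the genes with $q_i(v)<\theta$;
- one of these two colors at the genes on the line.

Cells of the last kind are *free*. Among the free cells of $v$ that belong to its $i$-line, let $b_i(v)$ be the number of color $i$ minus the number of color $i+1$. An ordered matrix is *balanced* if $b_1(v)=b_2(v)=b_3(v)$ for every $v$. We then write $b(v)$ for the common value.

LEMMA 8. *Let $G$ be a balanced ordered matrix. Its realizations are exactly the balanced ordered matrices in which each condition has as many free cells of each color as in $G$.*

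**Proof:** Choose numbers $y_i(v)$ with $y_i(v)-y_{i+1}(v)=q_i(v)$. The sum $\sum_{u,v}y_{X_{uv}}(v)$ is determined by the signed degrees of the genes.

In any realization $X$, a condition $u$ of the line $\{q_i=\theta\}$ uses only the colors $i$ and $i+1$, each a fixed number of times. Its contribution to the sum is therefore a constant plus

$$\sum_{v:\,X_{uv}=i}(q_i(v)-\theta).$$

This is largest exactly when the row obeys the ordering rules. Every row of $G$ attains its maximum, so every row of $X$ must do so as well. Hence $X$ is ordered.

Suppose the three lines through $v$ have $r_1,r_2,r_3$ conditions. In an ordered matrix, the number of free cells of color $i$ at $v$ is

$$\frac{r_i+b_i(v)}2+\frac{r_{i-1}-b_{i-1}(v)}2.$$

This agrees with $G$ for all $i$ exactly when the $b_i(v)$ are equal. The degrees of the conditions give the remaining requirement. ■

LEMMA 9. *Let $B$ be an integer matrix with no zero row or column, and put $s=\sum|B_{jk}|$. There is a set of $8s$ points $P$, each labeled by a column $k(P)$ and a sign $\epsilon(P)$, with the following properties.*

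*(a) A real function on these points sums to zero on every line if and only if it equals $\epsilon(P)x_{k(P)}$ for some $x$ with $Bx=0$.*

*(b) Column $k$ labels $8\sum_j|B_{jk}|$ points. Every occupied 1-line contains exactly two points, with the same column and opposite signs.*

*(c) The occupied 1-line with the largest $q_1$ can be made to belong to any chosen column.*

**Proof:** Repeat every row of $B$ once, so that each column has at least two nonzero entries. Choose positive reals $o_k$, $h_j$ and $\eta_{jc}$ (for $c=1,2$) that are linearly independent over the rationals.

For column $k$, walk on the real line starting from $o_k$. In lap 1, for each $j$ in increasing order, take $|B_{jk}|$ steps equal to $\operatorname{sign}(B_{jk})h_j$. In lap 2, take the negatives of the same steps in the same order. The walk ends at $o_k$.

No other position is repeated. This is clear within a lap. A coincidence between interior positions of the two laps would give two nonempty prefixes of lap 1 that add up to the whole lap. One of them must contain a step with the last index $j$ used, and hence all steps with the first index. The other also contains a step with the first index, which is a contradiction.

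For each step of lap $c$ between positions $\xi$ and $\xi+h_j$, create the two points with

$$(q_1,q_2)=(\xi,\ \eta_{jc}+h_j)\qquad\text{and}\qquad(q_1,q_2)=(\xi+h_j,\ \eta_{jc}).$$

Label both by $k$. Give sign $-$ to the point where the step starts and $+$ to the point where it ends.

These two points share a 3-line. The value $\xi+h_j+\eta_{jc}$ determines the step, so that line contains no other point. Each occupied 1-line contains the end of one step and the start of the next. This proves (b). It also shows that zero sums on the 1-lines and 3-lines are equivalent to the form $\epsilon(P)x_{k(P)}$.

For a function of this form, the sums on the 2-lines $q_2=\eta_{jc}$ and $q_2=\eta_{jc}+h_j$ are $\pm\sum_kB_{jk}x_k$. This proves (a). For (c), take the chosen $o_k$ large. ■

THEOREM 10. *Let $B$ and $s$ be as in Lemma 9, and let $x^*$ be a 0/1 vector. In time polynomial in $s$ one can construct a signed matrix $G$ with $O(s)$ genes and conditions, and cells $e_k$, such that*

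$$X\mapsto\big(\mathbf 1[X_{e_k}=+]\big)_k$$

*is a bijection from the realizations of $G$ to the 0/1 solutions of $Bx=Bx^*$.*

**Proof:** Put one gene at each point of Lemma 9 and one condition on each occupied line. Balanced ordered matrices then correspond to functions $b$ from the points to $\{-1,1\}$. Let $G$ correspond to $b^*(P)=\epsilon(P)(2x^*_{k(P)}-1)$.

By Lemma 8, $b$ is a realization exactly when $b-b^*$ has zero line sums. By Lemma 9, this means that $b(P)=\epsilon(P)(2x_{k(P)}-1)$ for a 0/1 vector $x$ with $Bx=Bx^*$. Take $e_k$ to be the free cell, on its 1-line, of a gene labeled $(k,+)$.

Parts (a) and (b) of Lemma 9 use linear independence only to exclude relations with integer coefficients of size $O(s)$. Distinct powers of a sufficiently large multiple of $s$ serve equally well, which makes the construction polynomial. ■

COROLLARY 11. *Fix $0<\delta<1$. Given a signed matrix and a cell, it is NP-hard to distinguish whether the probability of $+$ in that cell, in the exact signed model, is zero or at least $1-\delta$.*

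**Proof:** EXACT COVER asks whether $Cy=\mathbf 1$ has a 0/1 solution, where $C$ is a 0/1 matrix with no zero column. Consider the system $Cy=w\mathbf 1$, together with $y_i'+y_i''=w$ for $1\le i\le r$. It has one 0/1 solution with $w=0$, namely the zero vector. It has $2^r$ solutions with $w=1$ for each exact cover. Choose $2^r\ge1/\delta$, apply Theorem 10 with $x^*=0$, and query the cell of $w$. ■

### A Test That Always Rejects

THEOREM 12. *For all $a,k\ge1$ there is a signed degree sequence with $O(a+k)$ conditions and $O(a2^k)$ genes, together with a set $A$ of $a$ conditions and disjoint sets $V_1,V_2$ of $2^k$ genes each, such that the following holds. In every realization, for some $i\in\{1,2\}$, all cells of $A\times V_i$ are $+$ and all other cells of $A\times V$ are $0$. Each value of $i$ has probability $1/2$.*

**Proof:** We may assume that $a$ is odd; otherwise use $a+1$ and omit one condition from $A$. Apply Lemma 9 to the system

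$$x_j=2x_{j-1}\quad(1\le j\le k),\qquad x_{k+1}=ax_k.$$

Its solutions are the multiples of $x^*=(1,2,\dots,2^k,a2^k)$. Let the top 1-line $\ell$ belong to $x_{k+1}$, and call its points $P_1,P_2$.

Give $a$ conditions to each line through $P_1$ or $P_2$, and one condition to every other occupied line. Place a set $V_i$ of $2^k$ genes at $P_i$, and put $c(v)=a$ for these genes. At every other point with label $j$, place $x_j^*$ genes with $c(v)=1$. The stated sizes follow from Lemma 9(b). In a balanced ordered matrix, $b(v)$ is odd and $|b(v)|\le c(v)$, because the 1-line of $v$ has $c(v)$ conditions.

We construct $G$ with $b(v)=\epsilon(q(v))c(v)$. These values add up to $\epsilon(P)x^*_j$ at a point $P$ with label $j$, so they sum to zero on every line. Consider an $i$-line with $r$ conditions and $g$ genes. The number $g$ is even, since $g$ odd numbers sum to zero. Gene $v$ needs $(r+b(v))/2$ free cells of color $i$, an integer between $0$ and $r$, and the total is $rg/2$. Deal these cells to the $r$ conditions cyclically, gene after gene. Every condition then has each of its two colors on exactly half of its free cells.

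By Lemma 8, $b$ has zero line sums in every realization. Its totals at the points therefore come from a solution $x=x_0x^*$. A point with label $0$ carries a single gene, so $x_0=\pm1$. Every total is then as large in absolute value as the bounds $|b(v)|\le c(v)$ permit. This forces $b(v)=x_0\,\epsilon(q(v))c(v)$ for all $v$. Exchanging the two colors in every free cell is an involution on the realizations that negates $x_0$, so the two values are equally likely.

Let $A$ be the conditions of $\ell$. Since $\ell$ is the top 1-line, their cells outside $V_1\cup V_2$ have color 2, which is $0$. One of $V_1,V_2$ has $b=a$ and is entirely $+$ on $A$. The other has $b=-a$ and is entirely $0$ on $A$. ■

No down edge ever meets $A$ in this example, so the score $F$ on $A$ is defined exactly as in the unsigned case.

COROLLARY 13. *Fix $a\ge2$ and $1/2<p_c<1$. For the degree sequences of Theorem 12, $m=O(\log n)$ and every realization has $F\ge\mu+\Omega(\sqrt n)\,\sigma$, where $\mu,\sigma$ are computed in the independent signed model. Its $p$-value in that model is $e^{-\Omega(n)}$, even after a Bonferroni correction over all sets of conditions.*

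**Proof:** The cells of $A\times(V_1\cup V_2)$ have probability $1/2$, and the other cells of $A\times V$ have probability zero. Every realization has $F=2^ka\log(2p_c)$.

A gene of $V_1\cup V_2$ with $j$ edges to $A$ scores at most $j\log(2p_c)$, and strictly less if $0<j<a$. In the independent model, $F$ is therefore a sum of $2^{k+1}$ independent, identically distributed, bounded terms, each with mean less than $\frac a2\log(2p_c)$. The observed value exceeds $\mu$ by $\Omega(n)$, while $\sigma=\Theta(\sqrt n)$. The normal tail is $e^{-\Omega(n)}$, and so is the exact independent tail, by Hoeffding's inequality. The Bonferroni factor is at most $2^m=n^{O(1)}$. ■

### How Many Conditions Are Needed

In Theorem 12, the number of genes of $V_1$ that respond in $A$ fluctuates by $\Omega(n)$. This cannot happen with far fewer conditions.

PROPOSITION 14. *Let $F$ be a sum over the genes of functions of their full columns, each with values in $[0,1]$. Put $\gamma=9^m(2m+1)(2m)^m$. For independent samples $X,X'$ of any exact signed model and all $t>0$,*

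$$\Pr\big(|F(X)-F(X')|\ge t\big)\le2(n+1)^{2\gamma}e^{-t^2/(2n)}.$$

*Hence fluctuations of order $n$ with constant probability require $m=\Omega(\log n/\log\log n)$.*

**Proof:** Condition on the unordered pair of columns of every gene, and fix one valid assignment of these columns to $X$ and $X'$. Let $\delta_v\in\{-1,0,1\}^{2m}$ be the difference between the contributions of the two columns of $v$ to the signed degrees of the conditions. A conditional sample is obtained by swapping the columns on a uniformly random set $S$ with $\sum_{v\in S}\delta_v=0$.

For an unrestricted random $S$, Hoeffding's inequality gives the bound $2e^{-t^2/(2n)}$. It suffices to show that at least a fraction $(n+1)^{-2\gamma}$ of all sets have zero sum.

Let $n_\delta$ count the genes with $\delta_v=\delta$. The vector $(n_\delta/2)$ lies in the cone $\{y\ge0:\sum_\delta y_\delta\delta=0\}$. By Cramer's rule and Hadamard's inequality, each extreme ray of this cone has an integer generator with at most $2m+1$ nonzero entries, each at most $(2m)^m$. Write $(n_\delta/2)$ as a nonnegative combination of at most $9^m$ generators, and round the coefficients down. We obtain an integer point $y$ of the cone with $y_\delta\le n_\delta/2$ and $\sum_\delta(n_\delta/2-y_\delta)\le\gamma$.

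Every set containing $y_\delta$ genes of each type $\delta$ has zero sum. The central binomial coefficient of order $n_\delta$ is at least $2^{n_\delta}/(n+1)$, and consecutive coefficients differ by a factor of at most $n$. The number of such sets is therefore

$$\prod_\delta\binom{n_\delta}{y_\delta}\ge2^n(n+1)^{-9^m-\gamma}\ge2^n(n+1)^{-2\gamma}.\qquad■$$

## DISCUSSION

Two unsigned realizations differ along trails, and a trail without its loops visits each tested condition at most once. This is why the loss in Theorem 6 does not grow with the rest of the data. With signs, a change can branch three ways at a gene, and repeated branching makes exponentially many genes move together.

The positive result has two limits. It gives the Chernoff form $e^{-z^2/2}$, which exceeds the normal tail by a factor of order $z$. Its error term also decays slowly when $a$ is large, so it is an asymptotic guarantee and not a numerical correction for current datasets.

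The negative result is a worst case, and it concerns the model that preserves both signed degrees. Many cells outside the tested conditions are forced, so the requirement $p_{uv}<p_c$ holds only on the tested conditions. That suffices in the unsigned case. We do not know whether signed tests become safe when the probability of a response is small in every cell.
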